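# AN EXACT SPECTRAL TEST FOR STRONG CONVERGENCE OF THE HYBRID ITERATION METHOD FOR LINEAR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid iteration of Shen and Huang, for a generalized equilibrium problem and finitely many asymptotically nonexpansive mappings, converges weakly, and it converges strongly if one mapping is semicompact. For bounded linear data on a whole Hilbert space, we determine how far semicompactness can be weakened in terms of the spectrum $\Sigma$ of the operator representing the total squared residual. Let $p_\Sigma(t)$ be the least point of $\Sigma\cup\{1\}$ that is at least $t^{-4}$. Under the parameter conditions of Shen and Huang, the iteration converges strongly for all linear problems with spectrum $\Sigma$ if and only if $\sum_n p_\Sigma(n)=\infty$. For every compact $\Sigma\subset[0,\infty)$ that fails this test, we construct a problem with spectrum $\Sigma$, one orthogonal operator and constant parameters, which has an orbit that converges only weakly.

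**Keywords** generalized equilibrium problem; asymptotically nonexpansive mapping; hybrid iteration method; strong convergence; spectrum; Hilbert space

**2020 Mathematics Subject Classification** 47J26; 47H09; 47A10

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $G:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem asks for a point $x\in C$ with

$$G(x,y)+\langle Ax,y-x\rangle\ge 0\quad\text{for all }y\in C. \tag{1.1}$$

We write $GEP(G)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. See [1] for background.

In 1991, Schu [2] approximated fixed points of an asymptotically nonexpansive mapping $T$ by a Mann iteration that applies $T^n$ at step $n$. In 2007, Wang [3] added a Lipschitzian correction term to the Mann iteration. In 2017, Shen and Huang [4] combined these devices with an equilibrium step:

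$$\begin{cases}G(u_n,y)+\langle Ax_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2mm] x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[T_{i(n)}^{k(n)}u_n-\lambda_n\mu f(T_{i(n)}^{k(n)}u_n)\big].\end{cases} \tag{1.2}$$

Here $T_1,\dots,T_N$ are asymptotically nonexpansive, and $n=(k(n)-1)N+i(n)$ with $1\le i(n)\le N$. They proved weak convergence to a point of $\Omega=\bigcap_lF(T_l)\cap GEP(G)$ [4, Theorem 3.1], and strong convergence when some $T_l$ is semicompact [4, Theorem 3.2].

For nonlinear data, even much simpler methods may converge only weakly [5-7]. Linear data behave better. In 1978, Baillon, Bruck and Reich [8] showed that the iterates of an averaged linear operator converge strongly, with no compactness assumption. Bartz, Bauschke and Gao [9] recently treated variable weights. On the other hand, Paszkiewicz [10] and Kopecká and Müller [11] showed that products of orthogonal projections in an irregular order may diverge. The closest exact criteria that we know also concern projections. They are the dichotomy between geometric and arbitrarily slow convergence of cyclic products (see [12]) and Kopecká's counterpart for unrestricted products [13].

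In this paper we ask which spectral hypotheses can replace semicompactness in (1.2) when $C=H$, the operators $T_l$ and $A$ are linear, and $G(x,y)=\langle Bx,y-x\rangle$ with $B$ linear. Then $\Omega$ is the kernel of the positive operator

$$D=\sum_{l=1}^N(I-T_l)^*(I-T_l)+\tfrac12(A+A^*)+B^*B. \tag{1.3}$$

If $A=L^*L$, for instance, $\langle Dx,x\rangle$ is the sum of the squared residuals of the equations $T_lx=x$, $Lx=0$ and $Bx=0$.

Semicompactness prevents the spectrum of $D$ from accumulating at $0$. We prove that a spectrum $\Sigma$ guarantees strong convergence precisely when

$$\sum_{n=1}^\infty\min\{\sigma\in\Sigma\cup\{1\}:\sigma\ge n^{-4}\}=\infty. \tag{1.4}$$

For example, the spectrum $\{0\}\cup\{\exp(-b^k):k\ge1\}$, with $b>1$, guarantees strong convergence if and only if $b\ge4$.

The main work is to construct a counterexample for every $\Sigma$ that fails (1.4). As in [10, 11], the orbit is led along an orthonormal sequence. Each move uses one of two finite-dimensional gates. The ideas behind them come from quantum mechanics: adiabatic following of an eigenvector [14], and the generation of reflections by resonant or strongly detuned pulses [15]. We prove all the estimates that we need. The proof of sufficiency adapts the symmetry argument used for odd mappings in [8].

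## 2 Preliminaries

**Definition 2.1** A *linear problem* consists of a real Hilbert space $H=C$ and bounded linear operators $T_1,\dots,T_N,A,B$ on $H$ such that:

(1) $\|T_l^k\|\le h_k$ for all $l,k$, where $h_k\ge1$ and $\sum_k(h_k-1)<\infty$;

(2) $\langle Ax,x\rangle\ge\nu\|Ax\|^2$ for all $x$, with some $\nu>0$;

(3) $\langle Bx,x\rangle\ge0$ for all $x$, and $G(x,y)=\langle Bx,y-x\rangle$.

The *spectrum of the problem* is the spectrum of $D$ in (1.3). We put $Q(x)=\langle Dx,x\rangle$. The parameters of (1.2) are *admissible* if $f:H\to H$ is Lipschitzian, $\mu>0$, $\lambda_n\ge0$, and

$$0<\inf\alpha_n\le\sup\alpha_n<1,\qquad 0<\inf r_n\le\sup r_n<2\nu,\qquad \sum_n\lambda_n<\infty.$$

**Remark 2.1** These are the requirements (i)-(iv) of [4, Theorem 3.1]. We do not need its requirement (v), that $1<h_n+\lambda_n\mu<2$. Our examples satisfy it with $h_n=1+2^{-n}$ and $\lambda_n=0$.

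**Definition 2.2** For a compact set $\Sigma\subset[0,\infty)$ and $t\ge1$, let

$$p_\Sigma(t)=\min\{\sigma\in\Sigma\cup\{1\}:\sigma\ge t^{-4}\}.$$

This function is nonincreasing. Hence (1.4) is equivalent to $\int_1^\infty p_\Sigma=\infty$, and to $\sum_np_\Sigma(cn)=\infty$ for any fixed $c\ge1$.

**Lemma 2.1** (see [4, Lemma 2.2]) *If nonnegative sequences satisfy $a_{n+1}\le(1+\delta_n)a_n+b_n$ with $\sum(\delta_n+b_n)<\infty$, then $\{a_n\}$ converges.*

For a linear problem, the first line of (1.2) says that $u_n=W_nx_n$, where

$$W_n=(I+r_nB)^{-1}(I-r_nA).$$

**Lemma 2.2** *For a linear problem with admissible parameters, $\Omega=\ker D$. Moreover, there is a constant $K$ such that, for all $n$ and $x$,*

$$\|x-W_nx\|^2+\langle Ax,x\rangle+\|Bx\|^2\le K(\|x\|^2-\|W_nx\|^2),\qquad \|x-W_nx\|^2\le KQ(x).$$

**Proof** We have $GEP(G)=\ker(A+B)$. If $(A+B)x=0$, then $\langle Ax,x\rangle=0$ by monotonicity, so $Ax=Bx=0$. This gives $\Omega=\ker D$.

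Let $r=r_n$, $u=W_nx$ and $\kappa=(\sup_m r_m/(2\nu))^{1/2}<1$. Since $x-u=r(Ax+Bu)$ and $\|Ax\|^2\le\langle Ax,x\rangle/\nu$,

$$\begin{aligned}\|x\|^2-\|u\|^2&=\|x-u\|^2+2r\langle Bu,u\rangle+2r\langle Ax,x\rangle-2r\langle Ax,x-u\rangle\\&\ge(1-\kappa)\big(\|x-u\|^2+2r\langle Ax,x\rangle\big).\end{aligned}$$

Together with $Bx=B(x-u)+r^{-1}(x-u)-Ax$, this proves the first inequality. The second follows from $x-u=r(I+rB)^{-1}(A+B)x$. ∎

The next lemma supplies the gates. Each turns a unit vector $a$ into $-a$ along an approximate solution of $\zeta'=\mathrm i(tX-Y)\zeta$, with error of order $1/M$. In type I, $\|Xa\|$ stays bounded as $M\to\infty$. In type II, the curve stays within $O(1/M)$ of the line $\mathbb Ca$. Complex inner products are linear in the first variable, and $(x\otimes y)z=\langle z,y\rangle x$.

**Lemma 2.3** *For each of two types, I and II, there are a finite-dimensional complex Hilbert space $Z=\mathbb Ca\oplus E$ with $\|a\|=1$, smooth curves $\zeta^0:[0,\infty)\to Z$ and $\psi:[0,\infty)\to E$, and, for every $M\ge1$, Hermitian operators $X,Y$ on $Z$ with $Ya=0$, such that the following hold with an absolute constant $K$.*

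(1) $\|\zeta^0(t)\|=1$, $\zeta^0(0)=a$, $\zeta^0(\infty)=-a$, $\|(\zeta^0)'(t)\|\le K(1+t)^{-2}$, *and* $\sup\|\psi\|+\int_0^\infty\|\psi'\|\le K$.

(2) *The curve $\zeta=\zeta^0+\psi/M$ satisfies $\zeta'-\mathrm i(tX-Y)\zeta=\psi'/M$.*

(3) *In type I, $\|Xa\|\le K$ and $\|X\|,\|Y\|\le KM$. In type II, $\|Xa\|\le KM$, $\|X\|,\|Y\|\le KM^2$, and $\zeta^0(t)\in\mathbb Ca$. In both types, $\|X\zeta(t)\|\le KM$.*

**Proof** Operators on $E$ are extended by zero on $a$.

*Type I.* Let $E=\mathbb C^4\oplus\mathbb C^3$. Define $P(t):\mathbb C^4\to\mathbb C^3$ and $\Pi(t):E\to E$ by

$$P(t)y=(ty_0-y_1,\ ty_1-y_2,\ ty_2-y_3),\qquad \Pi(t)(y,z)=(P(t)^*z,\ P(t)y).$$

The kernel of $P(t)$ is spanned by the unit vector $\eta(t)=g(t)(1,t,t^2,t^3)$, where $g(t)=(1+t^2+t^4+t^6)^{-1/2}$. The eigenvalues of $PP^*$ are $1+t^2$ and $1+t^2\pm\sqrt2\,t$, so

$$\|(PP^*)^{-1}P\|\le2(1+t^2)^{-1/2}. \tag{2.1}$$

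Let $w=(1,0,0,0)\in\mathbb C^4$. Let $\theta(t)=\kappa\int_0^tsg(s)\,ds$, with $\kappa$ chosen so that $\theta(\infty)=\pi$. Define $X$, $Y$ and $\zeta^0$ by

$$tX-Y=M\Pi(t)+\kappa t(a\otimes w+w\otimes a),\qquad \zeta^0=\cos\theta\,a+\mathrm i\sin\theta\,\eta.$$

The vector $b=\sin\theta\,\eta'-\kappa t\cos\theta\,(w-g\eta)\in\mathbb C^4$ is orthogonal to $\eta$. Hence $\psi=(PP^*)^{-1}Pb\in\mathbb C^3$ satisfies $\Pi\psi=b$. Since $\Pi\eta=0$ and $\psi\perp w$,

$$\mathrm i(tX-Y)\zeta=\mathrm ib+\mathrm i\kappa t\cos\theta\,w-\kappa tg\sin\theta\,a=(\zeta^0)'.$$

This is (2).

Next, $\psi=\sin\theta\,\psi_1+\cos\theta\,\psi_2$, where $\psi_1=(PP^*)^{-1}P\eta'$ and $\psi_2=-\kappa t(PP^*)^{-1}Pw$. Both are bounded, by (2.1). Each coordinate of $\eta,\psi_1,\psi_2$ is a rational function, or a rational function times $g$. Being bounded, it is a smooth function of $1/t$ at infinity, so its derivative is $O((1+t)^{-2})$. The same bound holds for $\theta'$. This proves (1), and (3) follows from the definition of $X$ and $Y$.

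*Type II.* Let $E=\mathbb C^2\oplus\mathbb C^2$, $w=(\sqrt2,0,1,0)$, and

$$\Pi(t)=\begin{pmatrix}1&t\\t&-1\end{pmatrix}\oplus\begin{pmatrix}-2&t\\t&2\end{pmatrix},\qquad tX-Y=M^2\Pi(t)+Mt(a\otimes w+w\otimes a).$$

The function $\theta(t)=4\arctan(t/2)-2\arctan t$ satisfies $\theta(\infty)=\pi$ and

$$\theta'(t)=\frac{6t^2}{(1+t^2)(4+t^2)}=t^2\langle\Pi(t)^{-1}w,w\rangle.$$

Put $\zeta^0=e^{-\mathrm i\theta}a$ and $\psi=-e^{-\mathrm i\theta}\,t\,\Pi(t)^{-1}w$. Then

$$(tX-Y)\zeta=t\langle\psi,w\rangle a=-\theta'e^{-\mathrm i\theta}a,$$

which gives (2). The function $t\Pi(t)^{-1}w$ is rational and bounded on $\mathbb R$, which gives (1). Again (3) follows from the definitions. ∎

The last lemma assigns to each gate a time $t_j$, an accuracy $M_j$ and two points of $\Sigma$. From now on $\varepsilon=10^{-3}$.

**Lemma 2.4** *Let $\Sigma\subset[0,\infty)$ be compact with $\sum_np_\Sigma(n)<\infty$. Then one can give each $j\ge0$ a type, I or II, numbers $t_j\ge2$ and $M_j$, and points $m_j,s_j\in\Sigma\setminus\{0\}$ tending to $0$, such that:*

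(1) $t_j^{1+2\varepsilon}\le t_{j+1}\le t_j^{1+3\varepsilon}$ *and* $t_j^{\varepsilon}\le M_j\le t_j^{0.28}$;

(2) *in type I, $m_j\ge t_j^{-4}$ and $s_j\ge M_j^2t_j^{-2}$; in type II, $m_j\ge M_j^2t_j^{-4}$ and $s_j\ge M_j^4t_j^{-2}$;*

(3) *the following sum is finite:*

$$S=\sum_jm_jt_{j+1}+\sum_js_jM_j^{-2}t_{j+1}^{1+\varepsilon}+\sum_{j\text{ of type I}}s_jt_j.$$

**Proof** It suffices to treat all large $j$, since we may delete finitely many terms and renumber. Write $p=p_\Sigma$. Monotonicity and summability give $tp(t)\to0$. Thus $p(t)\in\Sigma$ for large $t$, and the closed set

$$\Gamma=\{t\ge1:t^{-4}\in\Sigma\cup\{1\}\}$$

is unbounded. Call the components $(u,v)$ of $[1,\infty)\setminus\Gamma$ *gaps*. We have $p(t)=t^{-4}$ on $\Gamma$, and $p(t)=u^{-4}$ on a gap $(u,v)$. Call a gap *long* if $u\ge2$ and $v>u^3$. Then

$$\sum_{\text{long gaps}}\frac v{u^4}\le2\int_1^\infty p<\infty, \tag{2.2}$$

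$$p(t)\le t^{-4/3}\quad\text{for all large }t\text{ outside the long gaps}. \tag{2.3}$$

In the variable $\log\log t$, the right endpoints of distinct long gaps are at least $\log3$ apart. An interval of length at least $\log 3$ can be cut into equal pieces with length between $\log(1+2\varepsilon)$ and $\log(1+3\varepsilon)$. So there is a sequence $\{t_j\}$ as in (1) that contains every sufficiently large right endpoint of a long gap. If there are only finitely many long gaps, take $t_{j+1}=t_j^{1+2\varepsilon}$.

If $t_j$ is the right endpoint of a long gap $(u,v)$, give $j$ type I and put

$$s_j=u^{-4},\qquad M_j=t_j^{1/4},\qquad \tau_j=t_j.$$

Otherwise give $j$ type II and put

$$s_j=p(t_j^{0.45}),\qquad M_j^2=t_j^{5\varepsilon}\max\{1,s_jt_j\},\qquad \tau_j=t_jM_j^{-1/2}.$$

In both cases let $m_j=p(\tau_j)\ge\tau_j^{-4}$.

In type I, $s_j\ge t_j^{-4/3}\ge M_j^2t_j^{-2}$. In type II, $t_j^{-1.8}\le s_j\le t_j^{-0.45}$ for large $j$. This gives the bounds on $M_j$, and also

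$$M_j^4t_j^{-2}=t_j^{10\varepsilon}\max\{t_j^{-2},s_j^2\}\le s_j.$$

So (1) and (2) hold, and $\tau_j\ge t_j^{0.86}$.

The third series in (3) converges by (2.2), and it dominates the type I terms of the second series. A type II term of the second series is at most

$$t_j^{-1-5\varepsilon+(1+3\varepsilon)(1+\varepsilon)}\le t_j^{-\varepsilon/2},$$

and these numbers are summable.

It remains to treat the first series. If $\tau_j$ lies in no long gap, then (2.3) gives $m_jt_{j+1}\le t_j^{-0.1}$. Suppose instead that $j$ is large and $\tau_j$ lies in a long gap $(u,v)$. Then $j$ has type II, $v=t_l$ for some $l\ne j$, and $u^{-4}\le1/v$ by (2.2).

We claim that $l>j$. If not, then $t_j\ge v^{1+2\varepsilon}$ and

$$u<v^{1/3}<t_j^{0.45}<\tau_j<v.$$

Hence $s_j=u^{-4}\le1/v$ and $M_j^2\le t_j^{1+5\varepsilon}/v$. It follows that

$$\tau_j^4=t_j^4M_j^{-2}\ge v\,t_j^{3-5\varepsilon}\ge v^{1+(1+2\varepsilon)(3-5\varepsilon)}\ge v^4,$$

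which contradicts $\tau_j<v$.

Therefore $t_{j+1}\le v$. Since $t_{j+1}\ge2t_j$ eventually, the large indices $j$ with $\tau_j\in(u,v)$ contribute at most $2v/u^4$ to the first series. Now (2.2) completes the proof. ∎

## 3 Main Results

**Theorem 3.1** *Consider a linear problem with spectrum $\Sigma$. Let $\{x_n\}$ and $\{u_n\}$ be generated by (1.2) with admissible parameters. Then:*

(1) *$\sum_nQ(x_n)<\infty$, and $\{x_n\}$, $\{u_n\}$ converge weakly to a point $q\in\Omega$;*

(2) *if $\sum_np_\Sigma(n)=\infty$, then both sequences converge strongly to $q$.*

The weak convergence in (1) is the linear case of [4, Theorem 3.1].

**Proof** The argument has three steps.

**Step 1** Assertion (1) holds.

Write $x_{n+1}=V_nx_n+b_n$, where

$$V_n=\alpha_nI+(1-\alpha_n)T_{i(n)}^{k(n)}W_n.$$

Then $\|V_n\|\le h_{k(n)}$ and $\|b_n\|=O(\lambda_n(1+\|x_n\|))$. Since $\sum_n(h_{k(n)}-1)<\infty$, Lemma 2.1 shows that $\ell=\lim\|x_n\|$ exists. Hence $\sum\|b_n\|<\infty$, and $\lim\|x_n-z\|$ exists for every $z\in\Omega$.

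The identity for the norm of a convex combination gives

$$\|V_nx_n\|^2\le h_{k(n)}^2\|x_n\|^2-(1-\alpha_n)(\|x_n\|^2-\|u_n\|^2)-\alpha_n(1-\alpha_n)\|x_n-T_{i(n)}^{k(n)}u_n\|^2.$$

Summing over $n$ and using Lemma 2.2, we get

$$\sum_n\Big(\|x_n-u_n\|^2+\langle Ax_n,x_n\rangle+\|Bx_n\|^2+\|x_n-T_{i(n)}^{k(n)}u_n\|^2\Big)<\infty. \tag{3.1}$$

So $\|x_{n+1}-x_n\|$ and $\|x_n-T_{i(n)}^{k(n)}x_n\|$ are square summable.

Fix $l$. Given $n$, take $m\in[n,n+N)$ with $i(m)=l$, and let $k=k(m)$. Steps $m$ and $m+N$ use $T_l^k$ and $T_l^{k+1}$. Comparing $x_n$ with $x_m$ and $x_{m+N}$ shows that both terms on the right of

$$\|x_n-T_lx_n\|\le\|x_n-T_l^{k+1}x_n\|+h_1\|T_l^kx_n-x_n\|$$

are square summable in $n$. With (3.1), this gives $\sum Q(x_n)<\infty$.

Every weak cluster point of $\{x_n\}$ therefore lies in $\ker D=\Omega$. Also $\langle x_n,z\rangle$ converges for each $z\in\Omega$, because $\|x_n\|$ and $\|x_n-z\|$ converge. Hence there is only one weak cluster point $q$. By (3.1), $u_n-x_n\to0$.

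**Step 2** For $0<\delta\le1$, let $y_n=\mathbf 1_{[0,(\delta/n)^4)}(D)x_n$ and $\varrho=\limsup\|y_n\|$. Then

$$\varrho^2\le\|q\|^2+K\delta^2, \tag{3.2}$$

where $K$ does not depend on $\delta$.

For every $y$ we have $\|T_l^ky-y\|\le k(\sup_mh_m)\|T_ly-y\|$. With Lemma 2.2, this gives $\|V_jy-y\|\le K_1jQ(y)^{1/2}$, and hence

$$\|x_{j+1}+y\|\le h_{k(j)}\|x_j+y\|+K_1jQ(y)^{1/2}+\|b_j\|.$$

Take $y=y_n$, for which $Q(y_n)^{1/2}\le\delta^2n^{-2}\|x_n\|$. Iterating from $j=m$ to $n-1$ yields

$$\|x_n+y_n\|\le\Big(\prod_{j\ge m}h_{k(j)}\Big)\Big(\|x_m+y_n\|+K_2\delta^2+\sum_{j\ge m}\|b_j\|\Big).$$

The spectral projections defining $y_n$ converge strongly to the projection onto $\Omega$, so $y_n\rightharpoonup q$. Also $\|x_n+y_n\|^2=\|x_n\|^2+3\|y_n\|^2$. Let $n\to\infty$ along a subsequence with $\|y_n\|\to\varrho$, and then let $m\to\infty$. We obtain

$$(\ell^2+3\varrho^2)^{1/2}\le(\ell^2+2\|q\|^2+\varrho^2)^{1/2}+K_2\delta^2.$$

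Both square roots are at most $2\ell$, so (3.2) follows.

**Step 3** Assertion (2) holds.

Suppose that $x_n$ does not converge strongly to $q$. Then $\ell>\|q\|$. By (3.2), we can fix $\delta$ so that

$$\liminf\|x_n-y_n\|^2=\ell^2-\varrho^2>0.$$

The spectral theorem gives $Q(x_n)\ge p_\Sigma(n/\delta)\|x_n-y_n\|^2$. By Step 1, $\sum_np_\Sigma(n/\delta)<\infty$, contrary to the hypothesis. So $x_n\to q$, and then $u_n\to q$. ∎

**Theorem 3.2** *Let $\Sigma\subset[0,\infty)$ be compact with $\sum_np_\Sigma(n)<\infty$. Let $\alpha\in(0,1)$ and $r>0$. Then there is a linear problem on a separable Hilbert space such that:*

(1) *$N=1$, $T=T_1$ is orthogonal, $B^*=-B$, $A^*=A$, and $0\le rA\le I$;*

(2) *the spectrum of the problem is $\Sigma$, and $\Omega=\{0\}$;*

(3) *for some $x_1$, the sequence (1.2) with $\alpha_n\equiv\alpha$, $r_n\equiv r$, $\lambda_n\equiv0$ satisfies $x_n\rightharpoonup0$ and $\liminf\|x_n\|>0$.*

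These parameters are admissible, since we may take $\nu=r$.

**Proof** Put $\beta=1-\alpha$ and take the sequences of Lemma 2.4. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\alpha$ and $r$. By deleting initial terms and renumbering, we can make

$$S,\qquad \sum_jt_j^{-\varepsilon},\qquad \sup_j(m_j+s_j) \tag{3.3}$$

as small as we wish without changing those constants. We assume throughout that these three quantities are small enough.

We work in a complex Hilbert space, which is regarded at the end as a real one with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The argument has six steps.

**Step 1** Construction of the operators.

Let $H$ be the orthogonal sum of the closed span of an orthonormal sequence $e_0,e_1,\dots$ and of spaces $E_0,E_1,\dots$. Here $E_j$ is a copy of the space $E$ in Lemma 2.3 for the type of $j$. Let $P_j$ be the projection onto $E_j$, and put

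$$a_j=(e_j-e_{j+1})/\sqrt2,\qquad Z_j=\mathbb Ca_j\oplus E_j.$$

Note that $Z_j\perp Z_l$ when $|j-l|\ge2$.

Apply Lemma 2.3 on $Z_j$ with $M=M_j$. With a constant $R\ge1$ to be fixed below, set

$$X_j=\frac X{\beta R^2t_j^2},\qquad Y_j=\frac Y{\beta Rt_j},\qquad \zeta_j(s)=\zeta\Big(\frac s{Rt_j}\Big).$$

Extend $X_j$ and $Y_j$ by zero on $Z_j^\perp$. Lemmas 2.3(3) and 2.4(1) give

$$\|X_j\|\lesssim t_j^{-1.44},\qquad \|Y_j\|\lesssim t_j^{-0.44},\qquad \|X_j\zeta_j(s)\|\lesssim t_j^{-1.72}. \tag{3.4}$$

With $J_j(s)=\mathrm i\beta(sX_j-Y_j)$, Lemma 2.3(1) and (2) give

$$\int_0^\infty\|\zeta_j'-J_j\zeta_j\|\,ds\lesssim M_j^{-1}. \tag{3.5}$$

Define

$$\mathcal X=\sum_jX_j,\qquad \mathcal Y=\sum_jY_j,\qquad J(s)=\mathrm i\beta(s\mathcal X-\mathcal Y),\qquad T=e^{\mathrm i\mathcal X},\qquad B=\frac{\mathrm i}r\mathcal Y.$$

The series converge in norm by (3.4).

By Lemmas 2.3(3) and 2.4(2), we can fix $R$, depending only on $\alpha$ and $r$, so that

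$$2\|X_jx\|^2+r^{-2}\|Y_jx\|^2\le\tfrac12m_j|\langle x,a_j\rangle|^2+s_j\|P_jx\|^2 \tag{3.6}$$

for all $j$ and $x$. Here we used $Y_ja_j=0$. With $m_{-1}=m_0$, let $D$ be the diagonal operator given by

$$De_j=\max\{m_{j-1},m_j\}\,e_j,\qquad D|_{E_j}=s_jI.$$

It is injective, its spectrum lies in $\Sigma$, and it commutes with $\mathcal Y$.

Separating even and odd indices gives

$$\|(I-T)x\|^2\le\|\mathcal Xx\|^2\le2\sum_j\|X_jx\|^2.$$

Also $|\langle x,a_j\rangle|^2\le|\langle x,e_j\rangle|^2+|\langle x,e_{j+1}\rangle|^2$. Summing (3.6) therefore shows that

$$A:=D-(I-T)^*(I-T)-B^*B$$

satisfies $0\le A\le D$. By (3.3), $rA\le I$. Thus $T,A,B$ form a linear problem whose operator (1.3) is $D$.

**Step 2** Construction of a curve from approximately $e_j$ to approximately $e_{j+1}$.

For $j\ge2$, let

$$n_j=\lceil t_{j-1}^{1+\varepsilon}\rceil,\qquad I_j=[n_j,n_{j+1}],\qquad \delta_j=t_{j-1}^{-\varepsilon}.$$

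Write $\zeta_l=\varphi_la_l+\chi_l$ with $\chi_l\in E_l$. For $s\in I_j$ we have $s/t_{j-1}\ge1/\delta_j$ and $s/t_{j+1}\le2\delta_j$. Also $M_l^{-1}\le\delta_j$ for $l\ge j-1$. By Lemma 2.3(1), on $I_j$ we therefore have

$$\varphi_{j\pm1}=\pm1+O(\delta_j),\qquad \|\chi_{j\pm1}\|\lesssim\delta_j,\qquad \int_{I_j}\|\zeta_{j\pm1}'\|\lesssim\delta_j. \tag{3.7}$$

In the same way, $\zeta_j(n_j)=a_j+O(\delta_j)$ and $\zeta_j(n_{j+1})=-a_j+O(\delta_j)$.

On $I_j$ define

$$z=\frac{e_j+e_{j+1}}2+\frac{\varphi_j}{\sqrt2}\,a_j,\qquad c_j=\frac1{\sqrt2},\qquad c_{j\pm1}=\frac{\langle z,a_{j\pm1}\rangle}{\varphi_{j\pm1}},$$

$$\xi=\xi^{(j)}=z+\sum_{|l-j|\le1}c_l\chi_l.$$

By (3.7) and Lemma 2.3(1), the functions $c_l$ and $\xi$ have supremum and total variation $O(1)$ on $I_j$. Moreover,

$$\|\xi\|=1+O(\delta_j),\qquad \xi(n_j)=e_j+O(\delta_j),\qquad \xi(n_{j+1})=e_{j+1}+O(\delta_j). \tag{3.8}$$

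The orthogonal projection of $\xi$ onto $Z_l$ is $c_l\zeta_l$ if $|l-j|\le1$, and zero otherwise. Consequently

$$\xi'-J\xi=\sum_{|l-j|\le1}c_l(\zeta_l'-J_l\zeta_l)+\sum_{l=j\pm1}(c_l'\chi_l-c_l\varphi_l'a_l).$$

Now (3.5) and (3.7) yield

$$\int_{I_j}\|\xi'-J\xi\|\lesssim\delta_j. \tag{3.9}$$

**Step 3** Put $\xi_n=\xi^{(j)}(n)$ for $n_j\le n<n_{j+1}$, and let

$$y_n=(I+\mathrm i\mathcal Y)\xi_n,\qquad \rho_n=y_{n+1}-\big(\alpha I+\beta T^n(I+rB)^{-1}\big)y_n.$$

Then

$$\sum_{n\ge n_2}\|\rho_n\|\lesssim\sum_{j\ge2}\delta_j. \tag{3.10}$$

Since $rB=\mathrm i\mathcal Y$, direct calculation gives

$$\rho_n=\big[\xi_{n+1}-\xi_n-J(n)\xi_n\big]+\mathrm i\mathcal Y(\xi_{n+1}-\xi_n)-\beta(T^n-I-\mathrm in\mathcal X)\xi_n.$$

By (3.8), replacing $\xi_{n_{j+1}}$ with $\xi^{(j)}(n_{j+1})$ changes $\rho_{n_{j+1}-1}$ by $O(\delta_j)$. Using $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$, and writing $\xi=\xi^{(j)}$, we get

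$$\begin{aligned}\sum_{n_j\le n<n_{j+1}}\|\rho_n\|\lesssim\delta_j&+\int_{I_j}\big(\|\xi'-J\xi\|+\|(J\xi)'\|+\|\mathcal Y\xi'\|\big)\\&+n_{j+1}^3\sup_{I_j}\|\mathcal X^2\xi\|.\end{aligned} \tag{3.11}$$

Let $t=t_{j-2}$, so that $n_{j+1}\lesssim t^{1.01}$. The vectors $\xi$ and $\xi'$ are orthogonal to $Z_l$ for $|l-j|\ge2$. The vector $\mathcal X\xi=\sum_{|l-j|\le1}c_lX_l\zeta_l$ is orthogonal to $Z_l$ for $|l-j|\ge3$. Hence (3.4) gives, on $I_j$,

$$\|\mathcal X\xi\|\lesssim t^{-1.72},\qquad \|\mathcal X^2\xi\|\lesssim t^{-3.16},\qquad \|J\xi'\|+\|\mathcal Y\xi'\|\lesssim t^{-0.43}\|\xi'\|.$$

Also $(J\xi)'=\mathrm i\beta\mathcal X\xi+J\xi'$. Together with (3.9), these estimates bound the right side of (3.11) by a constant times

$$\delta_j+t^{-0.71}+t^{-0.43}+t^{-0.13}\lesssim\delta_j.$$

This proves (3.10).

**Step 4** We have

$$\sum_{n\ge n_2}\langle Ay_n,y_n\rangle\lesssim S. \tag{3.12}$$

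Since $A\le D$ and $D$ commutes with $\mathcal Y$, we have $\langle Ay_n,y_n\rangle\lesssim\langle D\xi_n,\xi_n\rangle$. We estimate the components of $\xi_n$ separately.

The coordinate $\langle\xi_n,e_l\rangle$ is bounded by $1$. It vanishes if $l<2$, and for $l\ge2$ it vanishes when $n\ge n_{l+1}$. There are $O(t_l)$ indices $n<n_l$. For $n_l\le n<n_{l+1}$, the coordinate equals $(1+\varphi_l(n))/2$, which is $O((1+n/t_l)^{-1})$ by Lemma 2.3(1). Hence

$$\sum_n|\langle\xi_n,e_l\rangle|^2\lesssim t_l.$$

Next, $P_l\xi_n=0$ for $n\ge n_{l+2}$, and always $\|P_l\xi_n\|\lesssim\|\chi_l(n)\|$. By Lemma 2.3, $\|\chi_l(n)\|\lesssim M_l^{-1}$ in type II, while $\|\chi_l(n)\|\lesssim M_l^{-1}+(1+n/t_l)^{-1}$ in type I. Hence

$$\sum_n\|P_l\xi_n\|^2\lesssim\begin{cases}M_l^{-2}t_{l+1}^{1+\varepsilon}+t_l&\text{in type I},\\ M_l^{-2}t_{l+1}^{1+\varepsilon}&\text{in type II}.\end{cases}$$

Multiplying by the corresponding eigenvalues of $D$ and summing over $l$ proves (3.12).

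**Step 5** An exact orbit stays close to $\{y_n\}$.

The iteration is $x_{n+1}=V_nx_n$, where

$$V_n=\alpha I+\beta T^n(I+rB)^{-1}(I-rA).$$

For $n<n_2$, (3.3) and (3.4) give

$$\|V_n-I\|\le n_2\|\mathcal X\|+\|\mathcal Y\|+r\|D\|<1,$$

because $n_2\lesssim t_0^{1.01}$ and $\|\mathcal X\|\lesssim t_0^{-1.44}$. These $V_n$ are thus invertible, and we can choose $x_1$ so that $x_{n_2}=y_{n_2}$.

Let $d_n=x_n-y_n$ for $n\ge n_2$. Then

$$d_{n+1}=\alpha d_n+\beta T^n(I+rB)^{-1}(d_n-rAx_n)-\rho_n.$$

Since $0\le rA\le I$,

$$\begin{aligned}\|d_n-rAx_n\|^2&\le\|d_n\|^2-r\langle Ax_n,x_n\rangle+2r\operatorname{Re}\langle Ax_n,y_n\rangle\\&\le\|d_n\|^2+r\langle Ay_n,y_n\rangle.\end{aligned}$$

Therefore $\|d_{n+1}\|\le(\|d_n\|^2+r\langle Ay_n,y_n\rangle)^{1/2}+\|\rho_n\|$. By induction,

$$\sup_{n\ge n_2}\|d_n\|\le\Big(r\sum_{n\ge n_2}\langle Ay_n,y_n\rangle\Big)^{1/2}+\sum_{n\ge n_2}\|\rho_n\|.$$

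By (3.3), (3.10) and (3.12), the right side is at most $1/2$. We have $\|y_n\|\ge\|\xi_n\|$, and $\|\xi_n\|\to1$ by (3.8). Hence $\liminf\|x_n\|\ge1/2$. On the other hand, $\Omega=\ker D=\{0\}$, so $x_n\rightharpoonup0$ by Theorem 3.1(1).

**Step 6** The spectrum can be made equal to $\Sigma$.

Choose a sequence $\{\sigma_k\}$ dense in $\Sigma\setminus\{0\}$. Its closure is $\Sigma$, since $\Sigma$ accumulates at $0$. Add to $H$ an orthogonal summand $\ell^2$ on which $T=I$, $A=0$ and $B=\operatorname{diag}(\mathrm i\sqrt{\sigma_k})$. On this summand, (1.3) is the injective operator $\operatorname{diag}(\sigma_k)$. The enlarged problem has spectrum $\Sigma$ and solution set $\{0\}$, and the orbit of Step 5 is unchanged. ∎

**Corollary 3.1** *For a nonempty compact set $\Sigma\subset[0,\infty)$, the following are equivalent:*

(a) *the iteration (1.2) converges strongly for every linear problem with spectrum $\Sigma$, all admissible parameters and every starting point;*

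(b) $\sum_np_\Sigma(n)=\infty$.

*If $\Sigma=\{0\}\cup\{\sigma_k:k\ge1\}$, where $1\ge\sigma_1>\sigma_2>\cdots$ and $\sigma_k\to0$, then both are equivalent to*

$$\sum_k\sigma_k\big(\sigma_{k+1}^{-1/4}-\sigma_k^{-1/4}\big)=\infty. \tag{3.13}$$

**Proof** Theorems 3.1 and 3.2 give the first equivalence. In the discrete case, $p_\Sigma=\sigma_k$ on $[\sigma_k^{-1/4},\sigma_{k+1}^{-1/4})$. So (3.13) says that $\int_1^\infty p_\Sigma=\infty$. ∎

**Example 3.1** For $\sigma_k=\exp(-b^k)$ with $b>1$, the terms of (3.13) are $\exp((b/4-1)b^k)-\sigma_k^{3/4}$. Thus (a) holds if and only if $b\ge4$.

The test also decides cases on this boundary. Let $\sigma_{k+1}=k^\gamma\sigma_k^4$, where $\gamma\ge0$ and $\sigma_1$ is so small that $\sigma_{k+1}\le\sigma_k/2$ for all $k$. The terms of (3.13) are then $k^{-\gamma/4}-\sigma_k^{3/4}$. Thus (a) holds if and only if $\gamma\le4$.

**Remark 3.1** If $\Sigma$ does not accumulate at $0$, then $p_\Sigma$ is bounded below and (b) holds. If it does accumulate at $0$, there is an orthonormal sequence along which $Q$ tends to $0$, so no $T_l$ is semicompact. Theorem 3.1 therefore contains the linear case of [4, Theorem 3.2], and Example 3.1 shows that it is strictly more general.

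**Remark 3.2** The growing exponent is essential in Theorem 3.2. If $T^n$ is replaced by $T$, the same data and parameters give the iterates of one averaged linear operator, and these converge strongly by [8].

**Remark 3.3** Corollary 3.1 concerns the class of all linear problems with a given spectrum. An individual problem that fails (1.4) may still converge strongly because of additional structure. Theorem 3.2 shows that no weaker hypothesis on the spectrum of $D$ alone is sufficient.
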